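# Shannon sampling at high confidence: log-normal tails from two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale and Zhou studied function reconstruction from samples carrying independent noise of finite total variance $\sigma^2$. Their error bound at confidence $1-\delta$ has order $\sigma/\sqrt\delta$. We determine the smallest error that any method can guarantee for functions with spectrum in $[-\pi\alpha,\pi\alpha]$, $\alpha<1$, sampled at the integers or at a bounded separated perturbation of them. Up to constant factors it is
$$\sigma\Big(\log\frac1\delta\Big)^{-1/8}\exp\sqrt{\log\frac{1+\alpha}{1-\alpha}\,\log\frac1\delta}.$$
One nonconvex scheme attains this for all $\delta$, whereas every regularization scheme with a convex even loss pays a power of $1/\delta$. For a general separated sampling set, the constant in the exponent is determined by the lower Beurling density. The main tool is a sharp extension of Cartwright's theorem to logarithmic sums.

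*Keywords:* Shannon sampling; Function reconstruction; Heavy-tailed noise; Minimax quantile; Logarithmic sum; Beurling density

## 1. Introduction

This paper is about the cost of confidence in the sampling model of Smale and Zhou [16,17]. When only the sum of the noise variances is controlled, their least squares estimate grows like $\delta^{-1/2}$. To obtain $\log(1/\delta)$ they assume bounded noise. We ask what can be gained by keeping the weak assumption and changing the algorithm.

For band-limited functions the answer is neither a power nor a logarithm. Nothing can be gained at the Nyquist rate, but any fixed amount of oversampling makes a log-normal error tail possible, and no lighter tail is possible. We find the optimal error up to constant factors (Theorem 1) by solving an extremal problem for entire functions (Theorem 2). We then show that convex losses, including the $\varepsilon$-insensitive loss proposed in [17], cannot reach it (Theorem 3), and we treat general sampling sets (Theorem 4).

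## 2. Sampling sets

Let $\mathcal H=\mathcal H_\alpha$ be the space of real functions in $L^2(\mathbb R)$ with spectrum in $[-\pi\alpha,\pi\alpha]$, with the $L^2$ norm. Write $z=t+iv$ and $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. By the Paley–Wiener theorem, $\mathcal H$ consists of the entire functions of exponential type at most $\pi\alpha$ that are real and square integrable on $\mathbb R$. They satisfy
$$|f(z)|\le\|f\|_\infty e^{\pi\alpha|v|},\qquad \|f\|_\infty\le\sqrt\alpha\,\|f\|_{\mathcal H}.\tag{2.1}$$

A set $\bar x\subset\mathbb R$ is *separated* if the distances between its points are bounded below. The sampling operator $S_{\bar x}f=(f(x))_{x\in\bar x}$ is then bounded from $\mathcal H$ to $\ell^2(\bar x)$.

**Definition 1.** A set $\bar x=\{x_j\}_{j\in\mathbb Z}$ is *regular* if, for some $0<d\le1$ and $M\ge0$,
$$x_{j+1}-x_j\ge d,\qquad|x_j-j|\le M,\qquad\forall j\in\mathbb Z.$$

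By a theorem of Duffin and Schaeffer [7], if $\bar x$ is regular and $\alpha<1$, then
$$\|f\|_{\mathcal H}\le C\|S_{\bar x}f\|_{\ell^2(\bar x)},\qquad\forall f\in\mathcal H.\tag{2.2}$$
In the language of [17], $\bar x$ provides rich data.

Unless stated otherwise, $\bar x$ is regular and $0<\alpha<1$. Positive constants $c,C$ depend only on $\alpha,d,M$. Put
$$\kappa(a)=\log\frac{1+a}{1-a},\qquad\kappa=\kappa(\alpha).$$

## 3. Algorithm

Fix $\sigma>0$. We use the noise model of [17].

**Assumption.** The data are $y_x=f^*(x)+\eta_x$, $x\in\bar x$, where $f^*\in\mathcal H$, the $\eta_x$ are independent with mean zero, and $\sum_xE(\eta_x^2)\le\sigma^2$.

**Definition 2.** The *optimal error* $R(\delta)$ is the infimum of the numbers $r$ for which some Borel map $\mathcal A:\ell^2(\bar x)\to\mathcal H$ satisfies
$$\operatorname{Prob}\{\|\mathcal A(y)-f^*\|_{\mathcal H}>r\}\le\delta$$
for every $f^*$ and every noise allowed by the Assumption.

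This is a minimax quantile in the sense of [8,11]. Corollary 2 of [17] gives $R(\delta)\le C\sigma/\sqrt\delta$.

For $b\ne0$ and $s>0$, let $\rho(b,s)$ be the law that takes the value $b$ with probability $s/(s+b^2)$ and the value $-s/b$ otherwise. It has mean zero and variance $s$. In the Nyquist case $\alpha=1$, $\bar x=\mathbb Z$, take $f^*=\pm b\operatorname{sinc}$ and noise $\rho(\mp b,\sigma^2)$ at the origin only. Both choices give $y=0$ with probability $\sigma^2/(\sigma^2+b^2)$. So in that case $R(\delta)\ge\sigma\sqrt{1/\delta-1}$, and the order in [17] is optimal.

To exploit oversampling, define for the sample $\mathbf z=(x,y_x)_{x\in\bar x}$
$$\mathcal E_{\mathbf z}(f)=\sup_{k=1,2,\dots}\Big\{\sum_{x\in\bar x}\log\Big(1+\frac{k\,(f(x)-y_x)^2}{\sigma^2}\Big)-2k\Big\}.\tag{3.1}$$
This is a finite continuous function of $(f,y)\in\mathcal H\times\ell^2(\bar x)$. Indeed, near a given pair the squared residuals outside some finite set have sum at most $\sigma^2$. There the $k$th term is at most $O(\log k)-k$, while the first is at least $-2$. So locally only finitely many $k$ matter.

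Fix a dense sequence in $\mathcal H$. Our reconstruction $\tilde f$ is its first member with
$$\mathcal E_{\mathbf z}(\tilde f)<\inf_{f\in\mathcal H}\mathcal E_{\mathbf z}(f)+1.\tag{3.2}$$
It is a Borel function of $y$ and does not depend on $\delta$. We make no claim about the cost of computing it.

**Theorem 1.** *Let $0<\delta\le1/e$ and $L=\log(1/\delta)$. Under the Assumption, with probability at least $1-\delta$,*
$$\|\tilde f-f^*\|_{\mathcal H}\le C\sigma L^{-1/8}e^{\sqrt{\kappa L}}.\tag{3.3}$$
*Conversely,*
$$R(\delta)\ge c\,\sigma L^{-1/8}e^{\sqrt{\kappa L}}.\tag{3.4}$$

The two bounds are proved in Sections 6 and 7. Taking $L=(\log s)^2/\kappa$ in (3.3) and integrating the tail shows that the error has moments of all orders, even when the noise has only two.

**Corollary 1.** *For all $s\ge1$ and $p\ge1$,*
$$\operatorname{Prob}\{\|\tilde f-f^*\|_{\mathcal H}>C\sigma s\}\le e^{-(\log s)^2/\kappa},\qquad\big(E\|\tilde f-f^*\|_{\mathcal H}^p\big)^{1/p}\le C\sigma e^{\kappa p/4}.$$

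**Remark.** Here is a heuristic for the square root. A band-limited function can be $e^{cn}$ times larger on $n$ consecutive samples than on the others [15]. The noise imitates such a burst with probability roughly $e^{-2cn^2}$. This reasoning does not give $\kappa$: the extremal functions of Section 7 vanish at a positive fraction of the sample points inside the burst.

We now compare Theorem 1 with earlier work. Theorem 5 of [17] is logarithmic in $1/\delta$, but needs bounded noise. For kernel least squares with random sample points and $q\ge3$ noise moments, the bounds of Mollenhauer, Mücke, Meunier and Gretton [12] retain a term in $\delta^{-1/q}$.

For a scalar mean and $n$ observations of finite variance, Catoni [3] and Devroye, Lerasle, Lugosi and Oliveira [4] obtain sub-Gaussian deviations when $\log(1/\delta)$ is at most a multiple of $n$. Van Parys and Zwart [18] find the exact large deviation exponent for that problem. Those results rest on repeated observation of one number. Here each value is observed once, and the only redundancy comes from analyticity.

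It is classical that oversampling allows sparse errors to be corrected [5,19]. Sharp rates for noiseless recovery from finitely many samples were found recently by Huang and Zhang [9]. We know of no earlier bound for $R(\delta)$ that is smaller than every power of $1/\delta$, and no earlier lower bound that excludes powers of $\log(1/\delta)$.

## 4. Sample error

The probabilistic part of (3.3) is short. As in Catoni's argument [3], we apply the Markov inequality to a product of quadratic factors. For fixed $k$, the sum in (3.1) is the Cauchy, or Lorentzian, loss, which was used against impulsive noise in [1].

**Proposition 1.** *Let $\bar x$ be any separated set and let the Assumption hold. Let $L\ge1$, $k=\lceil\sqrt L\rceil$ and $h=\sqrt{k/2}\,(\tilde f-f^*)/\sigma$. With probability at least $1-e^{-L}$,*
$$\frac12\sum_{x\in\bar x}\log(1+h(x)^2)\le(\sqrt L+2)^2.\tag{4.1}$$

**Proof.** By independence and monotone convergence,
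$$E\big(e^{\mathcal E_{\mathbf z}(f^*)}\big)\le\sum_{j\ge1}e^{-2j}\prod_x\Big(1+\frac{jE(\eta_x^2)}{\sigma^2}\Big)\le\sum_{j\ge1}e^{-j}<1.$$
So with probability at least $1-e^{-L}$ we have $\mathcal E_{\mathbf z}(f^*)\le L$, and then $\mathcal E_{\mathbf z}(\tilde f)\le L+1$. Add the $k$th terms of these two suprema and use $(1+A^2)(1+B^2)\ge1+(A-B)^2/2$. The left side of (4.1) is then at most $L+2k+\frac12\le(\sqrt L+2)^2$. $\square$

It remains to find how large a function satisfying (4.1) can be.

## 5. Extremal potential

In this section we solve a continuous version of that problem. Let $N\ge1$ and $\alpha/2\le a\le(1+\alpha)/2$. Integrals with no indicated domain are over $\mathbb R$. With $dA$ the area measure, put
$$\mathcal D(F,G)=\frac1{2\pi}\int_{\mathbb C}\nabla F\cdot\nabla G\,dA,\qquad\mathcal D(F)=\mathcal D(F,F).$$

For $s>0$ let $T_s=N/(\pi s)$. For $v>0$ define, with principal branches,
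$$w_s(z)=N\operatorname{Re}\Big\{\log\frac{1+\sqrt{1-\zeta^2}}{\zeta}-\sqrt{1-\zeta^2}-i\zeta\Big\},\qquad\zeta=z/T_s.$$
Extend $w_s$ to $\mathbb C\setminus\{0\}$ by continuity and by $w_s(\bar z)=w_s(z)$. Differentiation gives
$$(\partial_t-i\partial_v)w_s=\pi i\Big(\sqrt{s^2-N^2/(\pi z)^2}-s\Big),\qquad v>0.\tag{5.1}$$
On the real line $w_s$ is even and vanishes for $|t|\ge T_s$. Moreover,
$$w_s'(t)=-\frac Nt\sqrt{(1-t^2/T_s^2)_+},\qquad\int w_s=-\int tw_s'=\frac{N^2}{2s}.\tag{5.2}$$
Near the origin, $w_s+N\log|z|$ is Lipschitz, with value $N\log(2T_s)-N$ at $0$. At infinity, $w_s\to0$ and $|\nabla w_s|=O(|z|^{-2})$. The minimum principle gives $w_s\ge0$.

By (5.1), $\partial_vw_s(t+i0)=\pi\mu_s(t)$ for $t\neq0$, where
$$\mu_s(t)=s-\sqrt{\big(s^2-N^2/(\pi t)^2\big)_+}.$$
Thus $0\le\mu_s\le s$, with $\mu_s=s$ on $[-T_s,T_s]$ and $\mu_s\le s/2$ outside $[-2T_s,2T_s]$. Green's formula yields
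$$\mathcal D(w_s,V)=NV(0)-\int V\mu_s\tag{5.3}$$
for every bounded Lipschitz $V$ with $|\nabla V|=O(|z|^{-2})$.

Our extremal potential and its zero density are
$$U=\tfrac12(w_{1-a}-w_{1+a}),\qquad\theta=a-\tfrac12(\mu_{1+a}-\mu_{1-a}).$$
Since $(1+a)^2-(1-a)^2=4a$, we have $0\le\theta\le\sqrt a<1$. Also $\theta=0$ on $[-T_{1+a},T_{1+a}]$. From (5.3),
$$\mathcal D(U,V)=\int V(a-\theta),\qquad\Delta(U+\pi a|v|)=2\pi\theta\,dt,\tag{5.4}$$
where $dt$ is Lebesgue measure on the real axis. Write $T=T_{1-a}$ and $U_p=U(\cdot-p)$.

**Lemma 1.**

(1) *$U$ is bounded and $|\nabla U|\le2\pi$. On $\mathbb R$ it is even, nonincreasing in $|t|$, and zero for $|t|\ge T$. Also $U(0)=\kappa(a)N/2$ and $U(t)\ge U(0)-\pi^2t^2/N$.*

(2) *$a\int w_{1+a}+\mathcal D(U)=\int U(1-\theta)=\kappa(a)N^2/4$.*

(3) *$\mathcal D(U_p-U_q)\ge c\min\{(p-q)^2,N^2\}$ for $p,q\in\mathbb R$.*

**Proof.** (1) The square roots in (5.1) for $s=1\pm a$ lie in the same closed quadrant, and their squares differ by $4a$. So they differ by at most $2\sqrt a$, and $|\nabla U|\le\pi(\sqrt a+a)$. The behavior of $w_s$ at the origin gives $U(0)=\frac N2\log(T_{1-a}/T_{1+a})$. By (5.2), for $t>0$,
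$$0\le-U'(t)\le\frac{Nt}{2T_{1+a}^2}\le\frac{2\pi^2t}N.$$
The assertions follow.

(2) By (5.2), $a\int w_{1+a}$ and $(1-a)\int U$ have the same value $I=aN^2/(2+2a)$. Apply (5.4) to $\min(w_{1+a},n)$ and let $n\to\infty$. This gives $\mathcal D(U,w_{1+a})=I$. Hence (5.3) gives $\int U\mu_{1+a}=NU(0)-I$. Also $\int U\mu_{1-a}=I$. Therefore
$$\mathcal D(U)=\int U(a-\theta)=\tfrac12NU(0)-I,$$
which proves both identities.

(3) In each half-plane, $U$ is the Poisson integral of its values on $\mathbb R$. With $\hat U(\xi)=\int U(t)e^{-i\xi t}dt$, it follows that
$$\mathcal D(U_p-U_q)=\frac2{\pi^2}\int|\xi|\,|\hat U(\xi)|^2\sin^2\frac{\xi(p-q)}2\,d\xi.$$
For $|\xi|\le1/T$ we have $\hat U(\xi)\ge\frac12\int U\ge cN^2$. This range contributes at least $cN^4T^{-2}\min\{1,(p-q)^2/T^2\}$, and $T$ is comparable to $N$. $\square$

The continuous counterpart of the logarithmic sum is the functional
$$J(V)=(1-a)\int V+\mathcal D(V).$$

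**Proposition 2.** *Let $V\ge0$ be a compactly supported Lipschitz function on $\mathbb C$ such that $V+\pi a|v|$ is subharmonic. For every $p\in\mathbb R$,*
$$J(V)\ge NV(p)-\frac{\kappa(a)N^2}4+\mathcal D(V-U_p)+\frac{1-a}2\int_{|t-p|>2T}V\,dt.$$

**Proof.** We may take $p=0$. By hypothesis, $\Delta V$ is a compactly supported measure with $\Delta V\ge-2\pi a\,dt$. Testing it against the nonnegative functions $\min(w_{1+a},n)$ and letting $n\to\infty$ gives $\mathcal D(w_{1+a},V)\le a\int w_{1+a}$. By (5.3),
$$\int V\mu_{1+a}\ge NV(0)-a\int w_{1+a}.$$
On the other hand, $\mathcal D(V)=\mathcal D(V-U)+2\mathcal D(U,V)-\mathcal D(U)$. So (5.4) gives
$$J(V)=\mathcal D(V-U)+\int V(1-a-\mu_{1-a})+\int V\mu_{1+a}-\mathcal D(U).$$
Now use Lemma 1(2) and the upper bounds for $\mu_{1-a}$. $\square$

## 6. Logarithmic sums

**Theorem 2.** *Let $h\in\mathcal H$, $L\ge1$ and $\sum_{x\in\bar x}\log^+|h(x)|\le L$. Then*
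$$\|h\|_\infty\le Ce^{\sqrt{\kappa L}}.\tag{6.1}$$
*More precisely, for all $p,q\in\mathbb R$,*
$$|h(p)h(q)|\le C\exp\Big\{2\sqrt{\kappa L}-c\min\Big(\frac{(p-q)^2}{\sqrt L},\sqrt L\Big)\Big\}.\tag{6.2}$$

Proposition 3 below shows that (6.1) is sharp apart from the value of $C$. When the sum vanishes, (6.1) is the bound of Cartwright [2] and of Duffin and Schaeffer [6]. Koosis and Pedersen [10] proved that functions of a fixed type below $\pi$ with sufficiently small weighted sum $\sum_n(1+n^2)^{-1}\log^+|h(n)|$ form a normal family; see also [13]. Our sum is unweighted and large, and we need the exact growth. The principle that a discrete set constrains the useful density of zeros is familiar from Rakhmanov's work on discrete extremal polynomials [14].

The next lemma connects the sum with $J$. Its idea is that one zero can hide at most one sample. Let $r=d/4$, and let $[F]_z$ be the mean of $F$ over the open disc $B(z,r)$. Let $\Sigma$ be the strip $|v|<1$.

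**Lemma 2.** *Let $g\not\equiv0$ be entire, with $|g(z)|e^{-\pi a|v|}\to0$ as $z\to\infty$. For $b\ge0$ put*
$$W(z)=[\log|g|]_z-\pi a|v|,\qquad V=(W+b)_+.$$
*Then $V$ satisfies the hypotheses of Proposition 2, $V\ge\log|g|$ on $\mathbb R$, and*
$$J(V)\le\sum_{x\in\bar x}(\log|g(x)|+b)_++C_0\int_\Sigma|\nabla V|\,dA,$$
*where $C_0$ depends only on $d$ and $M$.*

**Proof.** The function $u(z)=[\log|g|]_z$ is subharmonic and $C^1$, and $u\ge\log|g|$. We have $W\to-\infty$ at infinity and $V+\pi a|v|=\max(u+b,\pi a|v|)$. This proves the first two assertions.

The Laplacian of $u$ is $2r^{-2}\sum_\zeta\mathbf 1_{B(\zeta,r)}$, where $\zeta$ runs over the zeros of $g$ with multiplicity. Hence $\mathcal D(V)=\mathcal D(V,W)=a\int V-\sum_\zeta[V]_\zeta$, that is,
$$J(V)=\int V-\sum_\zeta[V]_\zeta.\tag{6.3}$$
Let $Q_j=\{z\in\Sigma:|t-j|<M+1\}$. The $L^1$ Poincaré and trace inequalities on this rectangle give
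$$\int_j^{j+1}V\,dt\le[V]_z+C\int_{Q_j}|\nabla V|\,dA,\qquad z\in B(x_j,2r).\tag{6.4}$$

If $B(x_j,2r)$ contains a zero of $g$, use (6.4) with $z$ equal to that zero. These discs are disjoint, so no zero is used twice.

Otherwise $u=\log|g|$ is harmonic in $B(x_j,r)$. Each circle about $x_j$ of radius less than $r$ then contains a point where $u\le\log|g(x_j)|$. At that point, $V\le(\log|g(x_j)|+b)_+$. For almost every radius, the oscillation of $V$ on the circle is at most the integral of $|\nabla V|$ along it. Integrating over the radius gives
$$[V]_{x_j}\le(\log|g(x_j)|+b)_++\frac2r\int_{B(x_j,r)}|\nabla V|\,dA.$$
In this case use (6.4) with $z=x_j$.

Sum over $j$. The rectangles have bounded overlap, and the terms $[V]_\zeta$ are absorbed by the negative sum in (6.3). $\square$

**Proof of Theorem 2.** We first absorb the gradient term. Take $g,W,V$ as in Lemma 2. Put $c_0=(1-\alpha)/8$ and $\Sigma_p=\{z\in\Sigma:|t-p|>2T\}$. Integration along vertical segments gives
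$$\int_{\Sigma_p}V\,dA\le2\int_{|t-p|>2T}V\,dt+\int_\Sigma|\nabla V|\,dA.$$
Since $(1-a)/2\ge2c_0$, Proposition 2 and Lemma 2 imply, with $C_1=C_0+1$,
$$NV(p)+\mathcal D(V-U_p)+c_0\int_{\Sigma_p}V\,dA\le\frac{\kappa(a)N^2}4+\sum_x(\log|g(x)|+b)_++C_1\int_\Sigma|\nabla V|\,dA.$$
We have $|\nabla U_p|\le2\pi$, and $\nabla V=0$ almost everywhere on $\{V=0\}$. Thus, with $C_2=2\pi C_1+\pi C_1^2$,
$$C_1|\nabla V|\le C_2\mathbf 1_{\{V>0\}}+\frac1{4\pi}|\nabla(V-U_p)|^2\quad\text{a.e.}$$
The area of $\Sigma\setminus\Sigma_p$ is $8T\le CN$. It follows that
$$\begin{aligned}N\log|g(p)|+\tfrac12\mathcal D(V-U_p)\le{}&\frac{\kappa(a)N^2}4+CN+\sum_x(\log|g(x)|+b)_+\\&+\int_{\Sigma_p}\big(C_2\mathbf 1_{\{V>0\}}-c_0V\big)\,dA.\end{aligned}\tag{6.5}$$

Next we choose the parameters. Let $\varepsilon=c_0/C_2<1$, and let $m$ be the least even integer with $m\varepsilon\ge2$. Set
$$N=2\sqrt{L/\kappa}+\frac{2m}{1-\alpha},\qquad a=\alpha+\frac mN\le\frac{1+\alpha}2.$$
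We may assume $h(p)h(q)\ne0$. Take $g=h\omega$, where
$$\omega(z)=\frac12\Big(\operatorname{sinc}^m\frac{z-p}N+\operatorname{sinc}^m\frac{z-q}N\Big).$$
On $\mathbb R$ we have $0\le\omega\le1$, and $\omega(p),\omega(q)\ge\frac12$. Also $\sum_x\omega(x)^\varepsilon\le CN$, since $m\varepsilon\ge2$. By (2.1), $|g(z)|e^{-\pi a|v|}=O(|z|^{-m})$. So Lemma 2 applies, and $e^{\varepsilon W}$ is integrable on $\Sigma$.

Add (6.5) at $p$ and at $q$, and use
$$\tfrac12\mathcal D(V-U_p)+\tfrac12\mathcal D(V-U_q)\ge\tfrac14\mathcal D(U_p-U_q).$$
The left side no longer depends on $b$. Average the right side against $\varepsilon e^{-\varepsilon b}db$ on $(0,\infty)$. The average of $(w+b)_+$ is
$$\chi(w)=w_++\varepsilon^{-1}\min(1,e^{\varepsilon w}).$$
The average of $\mathbf 1_{\{w+b>0\}}$ is $\min(1,e^{\varepsilon w})\le\varepsilon\chi(w)$. Since $C_2\varepsilon=c_0$ and $\chi(W)$ is integrable on $\Sigma$, the last integral in (6.5) has nonpositive average.

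The function $\chi$ is increasing and 1-Lipschitz. With the convention $\chi(-\infty)=0$, this gives
$$\sum_x\chi(\log|g(x)|)\le\sum_x\big(\log^+|h(x)|+\varepsilon^{-1}\omega(x)^\varepsilon\big)\le L+CN.$$
Finally, $\kappa(a)\le\kappa+C/N$. Dividing by $N$, we obtain
$$\log\frac{|h(p)h(q)|}4+\frac{\mathcal D(U_p-U_q)}{4N}\le\frac{\kappa N}2+\frac{2L}N+C\le2\sqrt{\kappa L}+C.$$
As $N$ is comparable to $\sqrt L$, Lemma 1(3) gives (6.2). The case $p=q$ is (6.1). $\square$

**Corollary 2.** *If $h\in\mathcal H$, $L\ge1$ and $\frac12\sum_x\log(1+h(x)^2)\le L$, then*
$$\|h\|_{\mathcal H}\le CL^{1/8}e^{\sqrt{\kappa L}}.$$

**Proof.** The hypothesis implies that of Theorem 2, and also $\sum_x\min(1,h(x)^2)\le3L$. So the samples with $|h(x)|\le1$ contribute at most $3L$ to $\sum_xh(x)^2$, and there are at most $3L$ others.

Let $p$ be a point where $|h|$ attains its maximum on $\mathbb R$. For the other samples use $h(x)^2\le|h(p)h(x)|$ and (6.2). Then
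$$\sum_xh(x)^2\le3L+Ce^{2\sqrt{\kappa L}}\Big(\sum_xe^{-c(x-p)^2/\sqrt L}+3Le^{-c\sqrt L}\Big)\le CL^{1/4}e^{2\sqrt{\kappa L}}.$$
Now apply (2.2). $\square$

**Proof of (3.3).** On the event (4.1), apply Corollary 2 with $(\sqrt L+2)^2$ in place of $L$. Then use $\|\tilde f-f^*\|_{\mathcal H}\le\sqrt2\,\sigma L^{-1/4}\|h\|_{\mathcal H}$. $\square$

## 7. Lower bounds

We make two targets produce the same data with probability greater than $\delta$. This two-point method is used for the scalar mean in [4]. Here the samples, as well as the variance, have to be divided suitably.

**Lemma 3.** *Let $\bar x$ be any separated set, and let $h\in\mathcal H$ with $S_{\bar x}h\ne0$. Put $l_x=\log(1+|h(x)|)$ and $\Gamma=\sum_x\min(1,|h(x)|)$. If $\sum_xl_x+\max_xl_x<\log(1/\delta)$, then*
$$R(\delta)\ge\frac{\sigma\|h\|_{\mathcal H}}{2\sqrt\Gamma}.$$

**Proof.** Enumerate the sample points where $h\ne0$. Put each in turn into whichever of two sets $X_0,X_1$ currently has the smaller sum of the $l_x$. Then
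$$2\sum_{x\in X_i}l_x\le\sum_xl_x+\max_xl_x<\log\frac1\delta,\qquad i=0,1.$$
Let $\tau=\sigma/\sqrt\Gamma$ and $s_x=\tau^2\min(1,|h(x)|)$. For the target $f^*=0$, use noise $\rho(\tau h(x),s_x)$ on $X_0$ and no noise elsewhere. For the target $f^*=\tau h$, use noise $\rho(-\tau h(x),s_x)$ on $X_1$ and no noise elsewhere. Both satisfy the Assumption.

Each of these laws takes its designated value with probability at least $(1+|h(x)|)^{-2}=e^{-2l_x}$. So for both targets the data equal $\tau h\mathbf 1_{X_0}$ with probability greater than $\delta$. Any output on these data is at distance at least $\tau\|h\|_{\mathcal H}/2$ from one of the targets. $\square$

We construct $h$ by placing zeros at sample points with density $\theta$.

**Proposition 3.** *For every $N\ge N_1(\alpha,d,M)$ there are $h\in\mathcal H$ and a function $\psi\ge0$ with the following properties.*

(1) *$|h(t)|\ge ce^{\kappa N/2}$ for $|t|\le\sqrt N$.*

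(2) *$\sum_{x\in\bar x}\log(1+|h(x)|)\le\kappa N^2/4+CN$.*

(3) *On $\mathbb R$,*
$$\log(1+|h(t)|)\le\frac{\kappa N}2\mathbf 1_{\{|t|\le N/(1-\alpha)\}}+\psi(t).$$
*The sum of $\psi$ over any separated set is at most $C'N$, where $C'$ also depends on the separation of that set.*

**Proof.** Use the notation of Section 5, and put $\Theta(t)=\int_0^t\theta$. Let
$$Z=\{x_j:\lfloor\Theta(j+1)\rfloor>\lfloor\Theta(j)\rfloor\},$$
and let $\nu$ be the counting measure of $Z$. Let $\beta$ be the primitive of $\nu-\theta\,dt$ with $\beta(0)=0$. Since $0\le\theta\le1$ and $\bar x$ is regular, $|\beta|\le K$ for some $K\ge1$ depending only on $d,M$.

Fix an even integer $m\ge6K+1$ and take $a=\alpha-m/N$. For large $N$ we have $a\ge\alpha/2$. We also have $\beta=0$ on $[-N/8,N/8]$, because $T_{1+a}\ge N/(2\pi)$. Define
$$G(z)=\int\beta(s)\Big(\frac1s-\frac1{s-z}\Big)ds.$$
Direct estimates give
$$|\operatorname{Im}G|\le\pi K\quad(v>0),\qquad|G(z)|\le2K\quad(|z|\le N/16).\tag{7.1}$$
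Integration by parts shows that
$$\operatorname{Re}G(z)=\lim_{n\to\infty}\int_{-n}^n\log|1-z/s|\,d\beta(s),$$
with locally uniform convergence of the tails. Thus $\Delta\operatorname{Re}G=2\pi\,d\beta$. Since $d\beta\ge-dt$, we also have $\partial_v\operatorname{Re}G\ge-\pi$ for $v>0$. Hence
$$\operatorname{Re}G(t+iv)\le\operatorname{Re}G(t+i)+\pi,\qquad0<v\le1.\tag{7.2}$$

By (5.4), the function $U+\pi a|v|+\operatorname{Re}G$ has Laplacian $2\pi\nu$. So there is an entire function $g$ with zero set $Z$ and $g(0)>0$ such that
$$\log|g|=U+\pi a|v|+\operatorname{Re}G\quad\text{off }\mathbb R.\tag{7.3}$$
The right side is symmetric under conjugation, so $g$ is real on $\mathbb R$.

We control $\operatorname{Re}G$ by Zygmund's argument for the exponential integrability of conjugate functions [20]. Let $\varepsilon=1/(3K)$ and $P=\operatorname{Re}e^{\varepsilon G}$. This function is harmonic for $v>0$. By (7.1),
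$$P\ge\tfrac12e^{\varepsilon\operatorname{Re}G}>0,\qquad P(z)\le e\quad\text{for }|z|\le N/16.$$
Harnack's inequality gives $P(z)\le C(1+|z|)^2$ for $v\ge1$. Together with (7.2) and (7.3), this shows that $|g(z)|=O\big((1+|z|)^{6K}e^{\pi a|v|}\big)$. Therefore
$$h(z)=g(z)\operatorname{sinc}^m(z/N)$$
belongs to $\mathcal H$. Property (1) follows from (7.1), (7.3), Lemma 1(1) and $\kappa(a)\ge\kappa-C/N$.

Next use (7.2), $U\ge0$ on $\mathbb R$, the inequality $\log(1+s)\le s^\varepsilon/\varepsilon$, and $m\varepsilon\ge2$. They give
$$\log(1+|h(t)|)\le U(t)+\psi(t),\qquad\psi(t)=C\,P(t+i)\frac{N^2}{N^2+t^2}.\tag{7.4}$$
A positive harmonic function dominates the Poisson integral of its boundary values. Applying this in the half-plane $v>1$, at the point $i(1+N/32)$, gives $\int\psi\le CN$. By Harnack's inequality, the values of $\psi$ on any unit interval are comparable. So its sum over a separated set is at most $C'N$. Property (3) now follows from Lemma 1(1).

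Finally, the counting measure of $\bar x\setminus Z$ minus $(1-\theta)dt$ has a bounded primitive. The total variation of $U$ on $\mathbb R$ is $2U(0)\le\kappa N$. Hence Lemma 1(2) gives
$$\sum_{x\in\bar x\setminus Z}U(x)\le\int U(1-\theta)+CN\le\frac{\kappa N^2}4+CN.$$
Since $h=0$ on $Z$, this and (7.4) prove (2). $\square$

**Proof of (3.4).** For the function of Proposition 3, in the notation of Lemma 3,
$$\sum_xl_x+\max_xl_x\le\frac{\kappa N^2}4+C_3N,\qquad\Gamma\le CN,\qquad\|h\|_{\mathcal H}\ge cN^{1/4}e^{\kappa N/2}.$$
The bounds for $\max_xl_x$ and $\Gamma$ come from property (3). For large $L$ take $N=2\sqrt{L/\kappa}-2C_3/\kappa$. Then $\kappa N^2/4+C_3N<L$, and Lemma 3 gives
$$R(\delta)\ge c\sigma N^{-1/4}e^{\kappa N/2}\ge c\sigma L^{-1/8}e^{\sqrt{\kappa L}}.$$
For the remaining bounded range of $L\ge1$, apply Lemma 3 to a fixed small multiple of $\operatorname{sinc}^2(\alpha t/2)$. This completes the proof of Theorem 1. $\square$

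## 8. Convex losses

Let $\phi:\mathbb R\to[0,\infty)$ be convex and even, with $\phi(0)=0$. Let $\Omega:\mathcal H\to[0,\infty]$ be any penalty. Consider the scheme
$$\min_{f\in\mathcal H}\Big\{\sum_{x\in\bar x}\phi(f(x)-y_x)+\Omega(f)\Big\}.\tag{8.1}$$
A minimizer is understood to have finite value. This covers regularized least squares, least absolute deviations and Huber's loss. It also covers the $\varepsilon$-insensitive scheme (6.3) of [17], for which Smale and Zhou asked for error bounds. Any such bound must contain a power of $1/\delta$, even if $\phi$ and $\Omega$ are tuned to $\sigma$ and $\delta$.

**Theorem 3.** *There is an integer $n=n(\alpha,\bar x)$ with the following property. For all $\phi,\Omega$ as above, all $0<\delta<1$, and*
$$0<r<\frac\sigma{8n^{3/2}}\sqrt{\delta^{-1/n}-1},$$
*there are $f^*$ and noise satisfying the Assumption such that, with probability greater than $\delta$, the scheme (8.1) either has no minimizer or has one with $\|f-f^*\|_{\mathcal H}>r$. The noise may be taken to vanish outside $n$ points, and $f^*$ to have norm $O(r)$.*

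**Proof.** Let $g(t)=\operatorname{sinc}^2(\alpha(t-x_0)/2)$. Choose a finite set $F\subset\bar x$ containing $x_0$ with $\sum_{x\in\bar x\setminus F}g(x)\le1/8$. Put $n=|F|$ and $\tau=8nr$, and suppose that the conclusion fails.

Use noise $\rho(\pm\tau g(x),\sigma^2/n)$ at the points of $F$ where $g\neq0$. Then the target $0$ produces the data $\tau g\mathbf 1_F$, and the target $\tau g$ produces the data $\tau g\mathbf 1_{\bar x\setminus F}$. Each event has probability at least $(1+n\tau^2/\sigma^2)^{-n}>\delta$. So these data have minimizers $e_1$ and $\tau g+e_2$, respectively, with $\|e_i\|_\infty\le\|e_i\|_{\mathcal H}\le r$.

Define the absolutely summable sequence
$$q_x=\phi(e_1(x)-\tau g(x))-\phi(e_1(x))+\phi(e_2(x)+\tau g(x))-\phi(e_2(x)).$$
Use each minimizer as a competitor in the other problem, and add the two inequalities. The penalties cancel, leaving
$$\sum_{x\in F}q_x\le\sum_{x\in\bar x\setminus F}q_x.$$
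Since $g(x_0)=1$ and $\tau-r\ge7nr$, convexity shows that the left side is at least
$$2\phi(\tau-r)-2n\phi(r)\ge\tfrac{12}7\phi(\tau-r).$$
On the right, all arguments of $\phi$ lie in $[-\tau/4,\tau/4]$. There $\phi$ has Lipschitz constant at most $4\phi(\tau/2)/\tau$. So the right side is at most $\phi(\tau/2)\le\phi(\tau-r)$. Hence $\phi(\tau-r)=0$, and $\phi$ vanishes on $[-7r,7r]$.

Now take noiseless data from the target $0$ and from a target of norm $3r$. They have minimizers $f_1,f_2$ with $\|f_1\|_{\mathcal H}\le r$ and $2r\le\|f_2\|_{\mathcal H}\le4r$. Both functions have zero loss on both data sets, so $\Omega(f_1)=\Omega(f_2)$. Thus $f_2$ is also a minimizer for the zero data, a contradiction. $\square$

## 9. General sampling sets

We now drop regularity and allow any $\alpha>0$. The lower Beurling density of a separated set is
$$D=\lim_{l\to\infty}\ \inf_{t\in\mathbb R}\frac{\#(\bar x\cap[t,t+l))}l.$$
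The leading term of $\log R(\delta)$ depends on the set only through $D$. In particular, it does not depend on the frame bounds.

**Theorem 4.** *If $\bar x$ is separated and $D>\alpha$, then*
$$\lim_{\delta\to0}\frac{\log(R(\delta)/\sigma)}{\sqrt{\log(1/\delta)}}=\sqrt{\log\frac{D+\alpha}{D-\alpha}}.$$
*The scheme (3.2) attains this rate.*

**Proof.** Fix $\alpha<D'<D$. Choose $l$ such that $lD'$ is an integer and every interval $[jl,(j+1)l)$ contains at least $lD'$ points of $\bar x$. Keep exactly $lD'$ points from each, and call the resulting set $\bar x_0$.

Dilate the line by $D'$, which changes norms by a fixed factor. Then $\bar x_0$ is regular, the bandwidth parameter is $\alpha'=\alpha/D'<1$, and $\bar x$ has lower density $1+\varepsilon=D/D'$. Put $\kappa'=\kappa(\alpha')$.

Apply Proposition 1 to $\bar x$. Restrict the sum in (4.1) to $\bar x_0$ and use Corollary 2. This bounds the upper limit by $\sqrt{\kappa'}$, for $R(\delta)$ and for the error of $\tilde f$.

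For the lower limit, choose intervals of length $2N/(1-\alpha')$ on which $\bar x$ has density $1+\varepsilon+o(1)$ as $N\to\infty$. Each contains at most $(\varepsilon+o(1))\,2N/(1-\alpha')$ points of $\bar x\setminus\bar x_0$. Translate its center to the origin. After reindexing, $\bar x_0$ remains regular, with $M+1$ in place of $M$.

Take $h$ from Proposition 3 for this translate of $\bar x_0$. Use property (2) on $\bar x_0$ and property (3) on the other points. In the notation of Lemma 3 for the whole set $\bar x$,
$$\sum_xl_x+\max_xl_x\le\frac{\kappa'N^2}4\Big(1+\frac{4\varepsilon}{1-\alpha'}+o(1)\Big),\qquad\Gamma=O(N).$$
Also $\log\|h\|_{\mathcal H}\ge\kappa'N/2-O(1)$. By Lemma 3, the lower limit is at least
$$\sqrt{\kappa'}\,\Big(1+\frac{4\varepsilon}{1-\alpha'}\Big)^{-1/2}.$$
Letting $D'$ increase to $D$ proves the theorem. $\square$

## References

[1] R.E. Carrillo, K.E. Barner, T.C. Aysal, Robust sampling and reconstruction methods for sparse signals in the presence of impulsive noise, IEEE J. Sel. Top. Signal Process. 4 (2010) 392–408.

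[2] M.L. Cartwright, On certain integral functions of order one, Quart. J. Math. 7 (1936) 46–55.

[3] O. Catoni, Challenging the empirical mean and empirical variance: A deviation study, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012) 1148–1185.

[4] L. Devroye, M. Lerasle, G. Lugosi, R.I. Oliveira, Sub-Gaussian mean estimators, Ann. Statist. 44 (2016) 2695–2725.

[5] D.L. Donoho, B.F. Logan, Signal recovery and the large sieve, SIAM J. Appl. Math. 52 (1992) 577–591.

[6] R.J. Duffin, A.C. Schaeffer, Power series with bounded coefficients, Amer. J. Math. 67 (1945) 141–154.

[7] R.J. Duffin, A.C. Schaeffer, A class of nonharmonic Fourier series, Trans. Amer. Math. Soc. 72 (1952) 341–366.

[8] A. El Hanchi, C.J. Maddison, M.A. Erdogdu, Minimax linear regression under the quantile risk, arXiv:2406.12145, 2024.

[9] W. Huang, H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461, 2026.

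[10] P. Koosis, H.L. Pedersen, Lower bounds on the values of an entire function of exponential type at certain integers, in terms of a least superharmonic majorant, St. Petersburg Math. J. 10 (1999) 429–439.

[11] T. Ma, K.A. Verchand, R.J. Samworth, High-probability minimax lower bounds, arXiv:2406.13447, 2024.

[12] M. Mollenhauer, N. Mücke, D. Meunier, A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214, 2025.

[13] H.L. Pedersen, Entire functions having small logarithmic sums over certain discrete subsets, Ark. Mat. 36 (1998) 119–130.

[14] E.A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996) 1213–1228.

[15] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case, Bell System Tech. J. 57 (1978) 1371–1430.

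[16] S. Smale, D.X. Zhou, Shannon sampling and function reconstruction from point values, Bull. Amer. Math. Soc. 41 (2004) 279–305.

[17] S. Smale, D.X. Zhou, Shannon sampling II: Connections to learning theory, Appl. Comput. Harmon. Anal. 19 (2005) 285–302.

[18] B.P.G. van Parys, B. Zwart, Optimal estimators for heavy-tailed mean estimation via convex analysis, arXiv:2606.27899, 2026.

[19] J.K. Wolf, Redundancy, the discrete Fourier transform, and impulse noise cancellation, IEEE Trans. Commun. 31 (1983) 458–461.

[20] A. Zygmund, Trigonometric Series, vol. I, second ed., Cambridge Univ. Press, Cambridge, 1959.
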